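# A Square-Root Threshold for Average Margin Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average margin (AM) regularization rewards a classifier for its mean training margin, and was proposed as a way to gain accuracy and adversarial robustness together. The reward makes the loss unbounded below, so the usual consistency theory does not apply. We ask how fast its weight $\mu$ must vanish relative to the ridge parameter $\lambda$. For smooth kernels, we prove that the classifier is universally consistent if and only if $\mu=O(\sqrt\lambda)$. We also find its exact worst-case limiting error for every schedule. With the hinge loss and Bayes risk $R$, this error is $R$ at or below the threshold, $(2R-3R^2)/(1-R)$ if $\mu$ vanishes more slowly, and $1-R$ if $\mu$ does not vanish. The exponent $1/2$ is already sharp for Gaussian features with a noisy linear label. Beyond it, almost every point in the noisy region can be attacked by an arbitrarily small perturbation.

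## I. INTRODUCTION

Many methods for robust classification add a small term to a well-understood objective. Olfat and Aswani [1] proposed one of the simplest: subtract $\mu$ times the average training margin. The problem stays convex and can be kernelized, and they give examples in which both accuracy and robustness improve. They close by suggesting that the method may behave badly in large samples unless $\mu\to0$.

It is tempting to conclude that $\mu\to0$ is enough, since the loss then converges to one known to be consistent. We show that this is false. Where labels are nearly deterministic, the linear term drives the score to order $\mu/\lambda$. A smooth function cannot be that large in one region and stay flat in a noisy region elsewhere, so the score begins to oscillate there. The right question is how large $\mu$ can be *relative to $\lambda$*, and what is lost when it is larger.

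Our contributions are as follows. First, we show that $\mu=O(\sqrt\lambda)$ is necessary and sufficient for universal consistency with smooth kernels, and we compute the worst-case limiting error for every schedule. The result covers the hinge and logistic losses. Second, we show that the threshold depends on the kernel and the dimension. For the Laplace kernel, $\mu\to0$ suffices on the line but not in $\mathbb R^3$. Third, we show that the same exponent governs a fixed Gaussian data distribution, where crossing it also destroys robustness.

### A. Consistency of Kernel Classifiers

Universal consistency of regularized kernel classifiers with nonnegative convex losses is due to Steinwart [2] and Zhang [3]. The losses that permit it were characterized in [4]. Treating the AM term as a perturbation of these arguments gives consistency when $\mu=o(\sqrt\lambda)$. It does not reach the boundary $\mu\asymp\sqrt\lambda$ and says nothing beyond it. We use the stability method of [5] to pass from the sample to the population.

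### B. Losses That Are Unbounded Below

Kwon and Zou [6] give a loss that diverges sublinearly to $-\infty$ and still yields a consistent kernel classifier. The purely linear loss was studied in [7], and Long and Servedio [8] show that its linear minimizer can have error $1/2$ on separable data. The large margin distribution machine [9] also rewards the mean margin, but pairs it with a variance penalty.

For the logistic loss, the AM term is exactly the unbiased correction for labels flipped with probability $\mu/(1+2\mu)$ [10], [11]. Our results therefore also describe the cost of correcting for noise that is absent. Objectives that are unbounded below are known to overfit [12]. The failures below are different, since they arise from the population objective. We know of no earlier necessary and sufficient condition on $\mu$, and no earlier formula for the worst-case error.

### C. Outline

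Section II fixes notation and collects basic facts. Section III proves the threshold theorem and then treats rough kernels. Section IV analyzes Gaussian data.

## II. NOTATION AND SETUP

Let $(x,y)\sim\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. Put $\eta(x)=\mathbb P(y=1\mid x)$, $r=\min(\eta,1-\eta)$ and $\sigma=\operatorname{sign}(2\eta-1)$, with $\operatorname{sign}(0)=1$. The error of $h$ is $\mathcal L(h)=\mathbb P(y\ne\operatorname{sign}h(x))$, and the Bayes risk is $\mathcal L^*=\mathbb E r$. Then

$$\mathcal L(h)-\mathcal L^*\le \mathbb E[(1-2r)\mathbf 1(\sigma h\le0)].\tag{1}$$

The adversarial error $\mathcal L(h,e)$ is the probability that $y\neq \operatorname{sign}h(x+\delta)$ for some $\|\delta\|\le e$. We write $\mathbb E_n$ for the average over $n$ independent training points.

**Kernels.** We take $k(x,x')=\int e^{i\omega\cdot(x-x')}s(\omega)\,d\omega$, where $s$ is an even, everywhere positive probability density. Let $\mathcal H$ be its reproducing kernel Hilbert space and let $\phi(x)=k(x,\cdot)$, so $\|\phi(x)\|=1$. A finite signed measure $\nu$ has $\|\int\phi\,d\nu\|^2=\int|\hat\nu|^2s$, which vanishes only for $\nu=0$. By the Hahn–Banach theorem, $\mathcal H$ is thus dense in $L^1$ of every probability measure.

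We call $k$ *smooth* if $\int\|\omega\|^2s<\infty$. Examples are the Gaussian kernel and the Matérn kernels of order greater than one. Identify $\mathbb R$ with the first coordinate axis. For a smooth kernel, $t\mapsto\phi(t)$ is a $C^1$ curve in $\mathcal H$. For distinct $t_i$, the vectors $\phi(t_i),\phi'(t_i)$ are linearly independent, because the functions $e^{i\omega t_i},\omega e^{i\omega t_i}$ are.

**Losses.** The loss $\ell$ is convex and nonincreasing, with $\ell(u)\to0$ as $u\to\infty$ and $\ell(u)/|u|\to1$ as $u\to-\infty$. It is differentiable at zero, with $\kappa=-\ell'(0)>0$. The hinge loss has $\kappa=1$ and the logistic loss has $\kappa=1/2$.

The sets $A(u)=-\partial\ell(u)\subset[0,1]$ decrease from $1$ at $-\infty$ to $0$ at $+\infty$. Convexity gives $\ell(u)\ge\kappa(-u)_+$, and $au\le\ell(0)$ for $a\in A(u)$. For $\varepsilon>0$, let $\kappa^-$ and $\kappa^+$ be the extreme values of $A$ on $[-\varepsilon,\varepsilon]$. Both tend to $\kappa$ as $\varepsilon\to0$, and $a\in A(u)$ satisfies

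$$a\ge\kappa^-\ \text{ if }u\le\varepsilon,\qquad a\le\kappa^+\ \text{ if }u\ge-\varepsilon.\tag{2}$$

**The classifier.** We study the kernel AM classifier without an intercept,

$$\hat h=\arg\min_{h\in\mathcal H}\ \lambda\|h\|^2+\mathbb E_n[\ell(yh(x))]-\mu\,\mathbb E_n[yh(x)].$$

The parameters $\lambda=\lambda_n>0$ and $\mu=\mu_n\ge0$ are deterministic. Throughout, $\lambda\to0$ and $n\lambda\to\infty$. The classifier is *universally consistent* if $\mathbb E\mathcal L(\hat h)\to\mathcal L^*$ for every $\mathcal D$.

The optimality condition, and comparison with $h=0$, give

$$2\lambda\hat h=\mathbb E_n[(a+\mu)y\phi(x)],\quad a_i\in A(y_i\hat h(x_i)),\tag{3}$$

$$\lambda\|\hat h\|\le\mu+\sqrt{\lambda\ell(0)}.\tag{4}$$

By strong convexity, replacing one training point moves $\hat h$ by at most $(1+\mu)/(\lambda n)$. Exchange a training point with a test point, as in [5]. For any $G(x,y,u)$ that is $K$-Lipschitz in $u$ and bounded at $u=0$, this gives

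$$\big|\mathbb E\,\mathbb E_n[G(x,y,\hat h(x))]-\mathbb E\,G(x,y,\hat h(x))\big|\le\frac{K(1+\mu)}{\lambda n}.\tag{5}$$

Finally, if $\mu\to0$, then every bounded measurable $u$ satisfies

$$\mathbb E\,\big|\mathbb E_n[a\,y\,u(x)]\big|\to0.\tag{6}$$

For $u\in\mathcal H$ this follows from (3) and (4). It extends to all $u$ by density, since $0\le a\le1$.

## III. A THRESHOLD FOR CONSISTENCY

The following heuristic explains the threshold. A clean region creates a score with slope of order $\mu/\lambda$, so moving a noisy point by $\lambda/\mu$ changes its score by a constant. The move changes the right side of (3) by order $\lambda/\mu$, while the term that created the slope has order $\mu$. The moved point is therefore too weak to flatten the slope when $\lambda\ll\mu^2$. The proof repeats such moves at infinitely many scales.

### A. Worst-Case Limiting Error

For $0\le R<1/2$, let $W(R)$ be the supremum of $\limsup_n\mathbb E\mathcal L(\hat h)$ over all distributions with $\mathcal L^*=R$. Define

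$$w(R)=R+\frac{R(1-2R)}{R+\kappa(1-2R)}.$$

**Theorem 1.** *For every smooth kernel,*

$$W(R)=\begin{cases}R,&\text{if }\mu=O(\sqrt\lambda),\\ w(R),&\text{if }\mu\to0\text{ and }\mu/\sqrt\lambda\text{ is unbounded},\\ 1-R,&\text{if }\mu\not\to0.\end{cases}$$

*In particular, $\hat h$ is universally consistent if and only if $\mu=O(\sqrt\lambda)$.*

*Proof.* Every classifier has error between $R$ and $1-R$. The remaining bounds are Propositions 1–4 below. ∎

For the hinge loss $w(R)=(2R-3R^2)/(1-R)$, and for the logistic loss $w(R)=3R-4R^2$. These exceed $1/2$ when $R>1/3$ and $R>1/4$, respectively. So a vanishing AM term can make the classifier worse than a coin flip.

The two upper bounds do not need smoothness.

**Proposition 1.** *If $\mu=O(\sqrt\lambda)$, then $\hat h$ is universally consistent.*

*Proof.* Let $S(h)$ be the excess of $\mathbb E\ell(yh(x))$ over its infimum among measurable functions. By truncation and density, $\inf_{\mathcal H}S=0$. Put $m=\mathbb E[y\phi(x)]$ and $\tau=\mu/(2\sqrt\lambda)$, which is bounded. Up to a constant, the population objective is

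$$F(h)=\|\sqrt\lambda\,h-\tau m\|^2+S(h).$$

By (5), $\mathbb EF(\hat h)\le\inf F+o(1)$.

Consider the closed convex cone $\mathcal K=\{g\in\mathcal H:yg(x)\ge0\text{ a.s.}\}$. Let $g_0$ be its nearest point to $m$, and let $D=\|g_0-m\|$. Since $\ell$ is nonincreasing, every fixed $h\in\mathcal H$ satisfies

$$F(h+\tau g_0/\sqrt\lambda)\le(\sqrt\lambda\|h\|+\tau D)^2+S(h).$$

Taking $S(h)$ arbitrarily small gives

$$\mathbb EF(\hat h)\le\tau^2D^2+o(1).\tag{7}$$

Let $u_n=\sqrt\lambda\,\hat h$. By (4), $\|u_n\|$ and $\tau$ are at most some constant $B$. The convex continuous functional $N(u)=\mathbb E(-yu(x))_+$ satisfies $\kappa N(u_n)\le\sqrt\lambda\,(F(\hat h)+\ell(0))$. Hence $\mathbb EN(u_n)\to0$.

For every $\varepsilon>0$ there is a $\delta>0$ such that $\|u\|\le B$, $0\le\tau\le B$ and $N(u)\le\delta$ imply

$$\|u-\tau m\|^2\ge\tau^2D^2-\varepsilon.$$

Otherwise, weak compactness and lower semicontinuity would give $u\in\mathcal K$ and $\tau\geq 0$ with $\|u-\tau m\|<\tau D=\operatorname{dist}(\tau m,\mathcal K)$.

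It follows that $\mathbb E\|u_n-\tau m\|^2\ge\tau^2D^2-o(1)$, and (7) gives $\mathbb ES(\hat h)\to0$. For a nonnegative convex loss with $\ell'(0)<0$, $S(h)\to0$ implies $\mathcal L(h)\to\mathcal L^*$ [4]. Applying this in probability completes the proof. ∎

**Proposition 2.** *If $\mu\to0$, then $\limsup\mathbb E\mathcal L(\hat h)\le\mathbb E\,w(r)\le w(\mathcal L^*)$.*

*Proof.* Fix $\varepsilon>0$ and let $\psi=\min\{1,(1-\sigma\hat h/\varepsilon)_+\}$. By (2), each training point satisfies

$$ay\sigma\ge\mathbf 1(y=\sigma)\,\kappa^-\psi-\mathbf 1(y\ne\sigma)\big(1-(1-\kappa^+)\psi\big).$$

Let $c=r+\kappa(1-2r)\ge\kappa/2$, and multiply by $q=(1-2r)/c$. Apply (6) to the left side and (5) to the right side to obtain

$$\limsup\mathbb E\Big[q\Big(\big((1-r)\kappa^-+r(1-\kappa^+)\big)\psi-r\Big)\Big]\le0.$$

The factor $(1-r)\kappa^-+r(1-\kappa^+)$ is within $\kappa^+-\kappa^-$ of $c$. Therefore

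$$\limsup\mathbb E[(1-2r)\psi]\le\mathbb E[qr]+2(\kappa^+-\kappa^-)/\kappa.$$

Use (1) and let $\varepsilon\to0$ to get the first inequality. The second is Jensen's inequality: $w$ is concave because $(u,v)\mapsto uv/(u+\kappa v)$ is concave on the positive quadrant. ∎

### B. Matching Lower Bounds

Consider a finitely supported distribution $Q$ on $\mathbb R\times\{\pm1\}$. Suppose its atom $t_i$ has mass $\pi_i$ and carries label $-1$ with probability $r_i$. Call $Q$ *mixed* if $0<r_i<1/2$ for all $i$, and put $\Psi(Q)=\sum_i\pi_iw(r_i)$.

For any $Q$, let $G_n(Q)=\mathbb P(y\hat h(x)<0)$, where the training and test points are drawn from $Q$. By strong convexity, $\hat h$ depends continuously on the sample, so this event is open. Hence $G_n$ is lower semicontinuous in the Lévy–Prokhorov metric.

**Lemma 1.** *Suppose $k$ is smooth, $\mu\to0$ and $\mu/\sqrt\lambda$ is unbounded. Let $Q$ be mixed and let $\delta>0$. There are arbitrarily large $n$ for which some mixed $Q'$ within distance $\delta$ of $Q$ has the same probability of label $-1$ and satisfies*

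$$\Psi(Q')>\Psi(Q)-\delta,\qquad G_n(Q')>\Psi(Q)-\delta.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{\phi(t_i)\}$.

*Step 1: add clean atoms.* The vectors $u_i=\Pi\phi'(t_i)$ have a positive definite Gram matrix $\Gamma$. The minimizer $b$ of $\frac12b^{\mathsf T}\Gamma b-\sum\log b_i$ on the positive orthant has $(\Gamma b)_i=1/b_i>0$. This is the standard matrix scaling argument [13].

Put $z_i=t_i+\rho$ and $g_\rho=\sum_ib_i\Pi\phi(z_i)/\rho$. As $\rho\downarrow0$, we have $\Pi\phi(z_i)/\rho\to u_i$. So $g_\rho'(t_i)$ and $g_\rho(z_i)/\rho$ both tend to $(\Gamma b)_i$. Fixing a small $\rho$ and rescaling, we obtain arbitrarily small $c_i>0$ such that

$$g=\sum_ic_i\Pi\phi(z_i)\quad\text{satisfies}\quad g'(t_i)>0,\quad g(z_i)>0.$$

Move mass $c_i$ from $(t_i,+1)$ to $(z_i,+1)$. From now on, $\pi_i$ and $r_i$ denote the slightly changed values at $t_i$.

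*Step 2: split the noisy atoms.* Choose $\xi_i>0$ slightly less than $r_i/(r_i+\kappa(1-2r_i))$, so that

$$\xi_i\kappa(1-2r_i)-(1-\xi_i)r_i<0.$$

Define the sets

$$M_i(v)=\{(1-r_i)a-r_ia':a\in A(v),\ a'\in A(-v)\}.$$

They decrease in $v$. They tend to $1-r_i$, $\kappa(1-2r_i)$ and $-r_i$ as $v$ tends to $-\infty$, $0$ and $+\infty$, respectively. We can therefore fix $\varepsilon\in(0,1/2)$, $\Delta>1$ and $c_0>0$ such that, for all $i$:

- (i) $M_i(v)\ge c_0$ whenever $v\le\varepsilon$;
- (ii) $\xi_iM_i(v')+(1-\xi_i)M_i(v)\le-c_0$ whenever $v'\ge-\varepsilon$ and $v\ge\Delta-1$.

Restrict $n$ to a subsequence on which $\mu^2/\lambda\to\infty$. Move a fraction $\xi_i$ of the mass of each label from $t_i$ to

$$t_i'=t_i-\frac{2\Delta\lambda}{\mu\,g'(t_i)}.$$

Call the result $Q^n$. Note that $t_i-t_i'=O(\lambda/\mu)=o(\mu)$.

*Step 3: find the classifier.* Train on $n$ points from $Q^n$. With probability tending to one, each labeled atom has frequency within $n^{-1/3}$ of its mass. All estimates below are uniform on this event. Put

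$$D_i=\mathbb E_n[ay\mathbf 1(x\in\{t_i,t_i'\})],\qquad\alpha_i=\mathbb E_n[a\mathbf 1(x=z_i)]\ge0.$$

Then (3) becomes

$$2\lambda\hat h=\sum_iD_i\phi(t_i)+\sum_i\alpha_i\phi(z_i)+\mu\mathbb E_n[y\phi(x)]+o(\mu).\tag{8}$$

By (4), $\|\hat h\|\le2\mu/\lambda$ for large $n$. The left side of (8) thus tends to zero, and linear independence gives $D_i\to0$. On the other hand,

$$D_i\in\pi_i\big(\xi_iM_i(\hat h(t_i'))+(1-\xi_i)M_i(\hat h(t_i))\big)+o(1).\tag{9}$$

The norm bound also gives $\hat h(t_i)-\hat h(t_i')=O(1)$. If $\hat h(t_i)$ were unbounded, (9) would contradict $D_i\to0$. So the values $\hat h(t_i)$ are bounded. They determine $(I-\Pi)\hat h$ within a fixed finite-dimensional space, so it is bounded too.

Let $g_n=2\lambda\Pi\hat h/\mu$, which is bounded. Applying $\Pi$ to (8) gives

$$g_n-g=\mu^{-1}\sum_i\alpha_i\Pi\phi(z_i)+o(1).$$

Take the inner product with $g_n-g$, and use $g(z_i)>0$:

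$$\|g_n-g\|^2\le\frac{2\lambda}{\mu^2}\sum_i\alpha_i(\Pi\hat h)(z_i)+o(1).$$

The sum is bounded above, because $\alpha_i\hat h(z_i)\le\ell(0)$ and $(I-\Pi)\hat h$ is bounded. Since $\lambda/\mu^2\to0$, we get $g_n\to g$. Hence

$$\hat h(t_i)-\hat h(t_i')=\frac{\mu}{2\lambda}(t_i-t_i')\big(g'(t_i)+o(1)\big)+o(1)\to\Delta.$$

If $\hat h(t_i')\ge-\varepsilon$, then (ii) and (9) contradict $D_i\to0$. If $\hat h(t_i)\le\varepsilon$, then (i) and (9) do. So for large $n$,

$$\hat h(t_i')<-\varepsilon,\qquad\hat h(t_i)>\varepsilon.\tag{10}$$

It follows that $\liminf G_n(Q^n)\ge\sum_i\pi_i(r_i+\xi_i(1-2r_i))$. The choices of $c_i$ and $\xi_i$ make this as close to $\Psi(Q)$ as desired.

*Step 4: make the distribution mixed.* Fix a large $n$, and move a small mass with label $-1$ from $t_i$ to $z_i$. By lower semicontinuity, the loss in $G_n$ can be made arbitrarily small. Step 2 leaves $\Psi$ unchanged and moves mass a vanishing distance. Steps 1 and 4 move arbitrarily little mass, and $\Psi$ is continuous in the masses. No step changes a label. ∎

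**Proposition 3.** *Under the hypotheses of Lemma 1, $W(R)\ge w(R)$.*

*Proof.* Assume $R>0$ and fix $\varepsilon>0$. Let $Q_0$ be one atom carrying label $-1$ with probability $R$. Apply Lemma 1 repeatedly with tolerances $\delta_j\le\varepsilon2^{-j}$. This gives mixed $Q_j$ and increasing $n_j$ with $G_{n_j}(Q_j)>w(R)-\varepsilon$.

Each such inequality persists on a closed ball around $Q_j$. Choose the later tolerances so small that all later distributions stay in that ball. The metric is complete, so the $Q_j$ converge to a distribution $Q$ with $G_{n_j}(Q)>w(R)-\varepsilon$ for every $j$.

The relations $Q_j(y=-1)=R$ and $Q_j(\cdot,-1)\le Q_j(\cdot,+1)$ pass to the weak limit. Thus the constant $+1$ is a Bayes classifier for $Q$, and $\mathcal L^*=R$. ∎

**Proposition 4.** *If $k$ is smooth and $\mu\not\to0$, then $W(R)\ge1-R$.*

*Proof.* Pass to a subsequence on which $\theta_n=\mu/(1+2\mu)\to\theta\in(0,1/2]$. Choose $t_0\ne0$ such that $k(t_0,\cdot)$ has positive derivative at $0$. For small $p>0$, put

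$$\bar r=\frac R{1-p}<\frac12,\qquad M=\frac{(1-p)(1-\theta-\bar r)}{2p\theta}>1.$$

For small $\rho>0$, write $\phi_\pm=\phi(\pm\rho)$ and define

$$v=p\theta\big(\phi(t_0)-c(\phi_++\phi_-)-M(\phi_+-\phi_-)\big),$$

where $c$ is chosen so that $v(\rho)+v(-\rho)=0$. As $\rho\to0$, we have $c\to k(t_0,0)/2$ and $v(t_0)\to p\theta(1-k(t_0,0)^2)>0$. Also,

$$\frac{v(\rho)-v(-\rho)}{p\theta}=k(t_0,\rho)-k(t_0,-\rho)-M\|\phi_+-\phi_-\|^2.$$

The first difference is positive of order $\rho$, and the last term is $O(\rho^2)$. So we can fix $\rho$ with $|c|<1$, $v(t_0)>0$ and $v(\rho)>0>v(-\rho)$.

Put mass $p$ at $(t_0,+1)$. Put mass $p\theta(M\pm c)/(1-\theta-\bar r)$ at $\pm\rho$, and let the label there agree with the sign of $v$ with probability $\bar r$. The masses sum to one, $\mathcal L^*=R$, and $\mathcal L(v)=1-p-R$. Let $b^*=\theta$ where $yv(x)>0$ and $b^*=1-\theta$ where $yv(x)<0$. Comparing coefficients shows that $v=\mathbb E[b^*y\phi(x)]$.

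By (3), $v_n=2\lambda\hat h/(1+2\mu)$ equals $\mathbb E_n[by\phi(x)]$, where $b=(a+\mu)/(1+2\mu)\in[\theta_n,1-\theta_n]$. The law of large numbers gives, in probability,

$$\|v_n-v\|^2=\mathbb E_n[(b-b^*)yv_n(x)]-\mathbb E_n[(b-b^*)yv(x)]+o(1).$$

By the definition of $b^*$, we have $(b-b^*)yv(x)\ge-o(1)$.

Now fix $\varepsilon>0$. Where $yv_n(x)\ge\varepsilon$, we have $y\hat h(x)\ge\varepsilon/(2\lambda)$, so $b=\theta+o(1)$. Where $yv_n(x)\le-\varepsilon$, similarly $b=1-\theta+o(1)$. Thus $(b-b^*)yv_n(x)\le\varepsilon+o(1)$ at every training point.

Hence $v_n\to v$ in probability, and $\mathbb E\mathcal L(\hat h)\to1-p-R$ along the subsequence. Let $p\to0$. ∎

### C. Special Case of Rough Kernels

The condition $\mu\to0$ is necessary for every kernel. Take $x\ne x'$ with $k(x,x')>0$, and put mass $1-p$ at $(x,+1)$ and mass $p$ at $(x',-1)$. If $\hat p$ is the frequency of the second point, then (3) gives

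$$2\lambda\hat h(x')\ge\mu(1-\hat p)k(x,x')-(1+\mu)\hat p.$$

Along a subsequence where $\mu$ stays away from zero, this is positive with high probability when $p$ is small. The error is then at least $p$, although $\mathcal L^*=0$.

For one rough kernel, this necessary condition is also sufficient.

**Proposition 5.** *For $k(x,x')=e^{-|x-x'|}$ on $\mathbb R$, the classifier is universally consistent if and only if $\mu\to0$.*

*Proof.* Suppose $\mu\to0$. Here $\mathcal H$ is the Sobolev space with $\langle f,g\rangle=\frac12\int(fg+f'g')$. Let $T(u)$ be $u/\varepsilon$ clipped to $[-1,1]$. Then $T\circ\hat h\in\mathcal H$ and $\langle\hat h,T\circ\hat h\rangle\ge0$, so (3) gives $\mathbb E_n[ayT(\hat h)]\ge-\mu$. Combining this with (6) for $u=\sigma$ yields

$$\limsup\mathbb E\,\mathbb E_n\big[ay\sigma\,(1-T(\sigma\hat h))\big]\le0.$$

The factor $1-T(\sigma\hat h)$ lies in $[0,2]$ and vanishes unless $\sigma\hat h<\varepsilon$. By (2) and (5),

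$$\kappa\limsup\mathbb E\big[(1-2r)(1-T(\sigma\hat h))\big]\le2(\kappa^+-\kappa^-).$$

Use (1) and let $\varepsilon\to0$. ∎

This exception disappears in three dimensions, because averaging over a sphere restores the missing derivative.

**Proposition 6.** *Let $d\ge3$, let $k$ be radial but not necessarily smooth, and suppose $n\lambda^2\to\infty$. Then $\hat h$ is universally consistent if and only if $\mu=O(\sqrt\lambda)$. In the middle case of Theorem 1, we still have $W(R)=w(R)$.*

*Proof.* Only Proposition 3 needs to be extended. Let $\Phi(t)$ be the average of $\phi$ over the sphere of radius $t$ in the first three coordinates. The uniform measure on this sphere has Fourier transform $\sin(t\varrho)/(t\varrho)$, where $\varrho$ is the norm of the first three coordinates of $\omega$.

The $t$-derivative of this transform is bounded by $2/t$. So $\Phi$ is a $C^1$ curve by dominated convergence. The vectors $\Phi(t_i),\Phi'(t_i)$ are linearly independent, because the functions $\sin(t_i\varrho)/\varrho$ and $\cos(t_i\varrho)$ are.

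Run the construction with atoms in $(1,2)$ and with $\Phi$ in place of $\phi$. Given $(t,y)$, draw $x$ uniformly from the sphere of radius $t$. This map on distributions is weakly continuous and preserves the condition $\eta\ge1/2$.

In Step 3, let $\bar h$ minimize the population objective of $Q^n$ with feature map $\Phi$. It satisfies (3), with $\mathbb E$ in place of $\mathbb E_n$, and it satisfies (4). So Step 3 proves (10) for the values $\langle\bar h,\Phi(t)\rangle$.

Since $k$ is radial and $\bar h$ is a combination of vectors $\Phi(t)$, the function $\bar h$ is constant on each sphere. Its value there is $\langle\bar h,\Phi(t)\rangle$. Let $\bar a(t,y)$ be its multipliers. The empirical objective then has the subgradient $(\mathbb E-\mathbb E_n)[(\bar a+\mu)y\phi(x)]$ at $\bar h$. Strong convexity gives

$$\mathbb E\|\hat h-\bar h\|\le\frac{1+\mu}{2\lambda\sqrt n}\to0.$$

Thus $\hat h$ has the signs in (10) on the corresponding spheres with probability tending to one. The rest of the construction is unchanged. ∎

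## IV. RESULTS FOR GAUSSIAN DATA

The distributions in Proposition 3 are singular and depend on the schedule. We now show that the exponent $1/2$ is also sharp for a fixed, standard model. Write $x^{(1)}$ for the first coordinate of $x$.

**Theorem 2.** *Let $k(x,x')=e^{-\|x-x'\|^2/2}$. Suppose $x$ has a density bounded below by $c\,e^{-C\|x\|^2}$, and $y=\operatorname{sign}x^{(1)}$ whenever $|x^{(1)}|>L$, for constants $c,C,L>0$. If $\mu\to0$ and $\mu\ge\lambda^b$ for some $b<1/2$, then*

$$\mathbb E\mathcal L(\hat h)\to\mathbb E[2\eta(1-\eta)],$$

*and for every $e>0$,*

$$\liminf\mathbb E\mathcal L(\hat h,e)\ge\mathbb P(0<\eta<1).$$

*Proof.* The main task is to show that $|\hat h(x)|\to\infty$ in probability. The functions $e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [14]. Write $\hat h=e^{-\|x\|^2/2}F$. By (3), the Taylor coefficient of $(x^{(1)})^j$ in $F$ is

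$$F_j=\frac1{2\lambda\,j!}\,\mathbb E_n\big[(a+\mu)\,y\,(x^{(1)})^je^{-\|x\|^2/2}\big].\tag{11}$$

*One coefficient is large.* Fix $b'\in(b,1/2)$, and let $j$ be the least odd integer with $j^{j/2}\ge\lambda^{-b'}$. Then $j=o(\log(1/\lambda))$ and $j^{j/2}=\lambda^{-b'+o(1)}$. Also $K^j=\lambda^{o(1)}$ for each constant $K>0$.

In the average in (11), points with $|x^{(1)}|>L$ contribute nonnegative terms. The other points contribute at least $-2L^j$ in total. The unit ball centered at $(\sqrt j+1,0,\dots,0)$ has probability $\lambda^{o(1)}$. Since $n\lambda\to\infty$, its frequency is at least half of this with probability tending to one. On that event it contributes at least $\lambda^{b-b'+o(1)}$, which dominates $2L^j$. The average is then at least $1$, and

$$F_j\ge(2\lambda j^j)^{-1}=\lambda^{-(1-2b')+o(1)}.\tag{12}$$

*The score is rarely bounded.* Fix $M,\delta>0$ and a centered ball $B$ of radius $T\ge1$. Suppose $|\hat h|\le M$ on a subset of $B$ of volume at least $\delta$.

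Let $N\ge j$ be the least integer with $\sum_{l>N}T^{2l}/l!\le\lambda^2$. Then $N=o(\log(1/\lambda))$. By (4), $\|\hat h\|\le1/\lambda$ for large $n$. The Cauchy–Schwarz inequality shows that $F$ is within $1$ of its degree-$N$ Taylor polynomial $P$ on $B$. Hence $|P|\le Me^{T^2/2}+1$ on the subset.

The Brudnyi–Ganzburg inequality [15] states that, for a polynomial $P$ of degree at most $N$ and a measurable $E\subset B$ of positive volume,

$$\sup_B|P|\le\big(4d\operatorname{vol}B/\operatorname{vol}E\big)^N\sup_E|P|.$$

By Bernstein's growth inequality and Cauchy's estimate, the coefficients of a univariate polynomial of degree at most $N$ are at most $(1+\sqrt2)^N$ times its supremum on $[-1,1]$. Together these give $|F_j|\le\lambda^{-o(1)}$, which contradicts (12). Since $x$ has a density, we conclude that $\mathbb P(|\hat h(x)|\le M)\to0$ for every $M$.

*Error rates.* By (5) with a Lipschitz cutoff, the expected fraction of training points with $|\hat h|\le M$ also vanishes. Thus $\mathbb E_n|a-\mathbf 1(y\ne\operatorname{sign}\hat h)|\to0$ in mean. Since $y\mathbf 1(y\ne s)=(y-s)/2$ for $s=\pm1$, (6) gives, for bounded $u$,

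$$\mathbb E_n[u\operatorname{sign}\hat h]\to\mathbb E[u(2\eta-1)]\quad\text{in mean}.\tag{13}$$

Take $u=2\eta-1$. Replacing the sign by $\hat h$ clipped to $[-1,1]$ changes the training and test averages by $o(1)$ in mean, so (5) applies. Hence

$$\mathbb E\mathcal L(\hat h)=\tfrac12-\tfrac12\mathbb E[(2\eta-1)\operatorname{sign}\hat h]\to\tfrac12-\tfrac12\mathbb E(2\eta-1)^2=\mathbb E[2\eta(1-\eta)].$$

Finally, partition $\mathbb R^d$ into cubes of diameter at most $e$. Let $U$ be a cube with $\mathbb P(x\in U,\ 0<\eta<1)>0$. Then $|\mathbb E[\mathbf 1_U(2\eta-1)]|<\mathbb P(x\in U)$. By (13), both signs of $\hat h$ occur in $U$ with probability tending to one. When they do, every point of $U$ can be attacked, whatever its label. Summing over such cubes proves the second claim. ∎

The limit $\mathbb E[2\eta(1-\eta)]$ is the asymptotic nearest-neighbor error of Cover and Hart [16]. The matching of label moments in (13) is familiar from the perceptron and herding [17].

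For example, let $x\sim\mathcal N(0,1)$ and $y=\operatorname{sign}(x+\zeta)$, where $\zeta$ is independent and uniform on $[-1,1]$. Take $\mu=\lambda^b$. For $b\ge1/2$, the error tends to the Bayes risk, about $0.184$. For $0<b<1/2$, it tends to $(2\pi)^{-1/2}\exp(-1/2)\approx0.242$, and the limiting adversarial error is at least $0.68$ at every positive radius. The same clipping argument shows that the expected training error has the same limit as the test error. So this fragility is not accompanied by any generalization gap.

## V. CONCLUSION

For smooth kernels, AM regularization preserves universal consistency exactly when its weight is at most of order $\sqrt\lambda$. A larger vanishing weight raises the worst-case error to $w(R)$, and a nonvanishing weight raises it to $1-R$. These asymptotic limits do not rule out the small-sample gains reported in [1]. They determine how quickly the weight must be withdrawn as data accumulate.

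We have not determined the threshold for every rough kernel in one or two dimensions. The Laplace kernel in the plane is the first open case. Our analysis also fixes the kernel and omits the intercept. It would be useful to know how the threshold changes with a shrinking bandwidth, and whether deep networks have a similar threshold relative to weight decay.
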